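\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{The Exact Minimax Risk of Mixed Matrix Completion\\
under Arbitrary Nonignorable Missingness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a survey question is answered often depends on the answer. We study the
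recovery of a low-rank parameter matrix from exponential family answers when the
response probabilities are arbitrary functions of all the answers, observed or
not, and are known only to lie in $[p,\Gamma p]$. The sampling design may also be
informative and unknown. For fixed $\Gamma>1$, consistent recovery is possible if
and only if the answers have unbounded support. We determine the minimax error,
including its leading constant, for Gaussian, Poisson, exponential and Bernoulli
answers. In the first three cases it is asymptotic to $\log\Gamma/(2b)$, where $b$
is essentially the largest answer in a sample whose size is the number of
observations per degree of freedom. A convex program attains this mean absolute
error whenever $\Gamma\le e^2$, and is within a factor of four otherwise, even
when the rank is nearly proportional to the number of answers per subject. A
second algorithm attains it at almost every entry for every fixed $\Gamma$, in
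polynomial time when the rank grows slowly.
\end{abstract}

\section{Introduction}

Large surveys put many questions of different types to each subject, and many
of these go unanswered. For income, savings or alcohol use, the decision to
answer plausibly depends on the answer itself. It may also depend on the other
answers of the subject or the household. Such nonresponse is nonignorable, and an
analyst rarely has a credible model for it.

Matrix completion \citep{CR} imputes all questions at once through a low-rank
structure. \citet{AK} and \citet{Robin} extended it to mixed exponential family
data. \citet{Mao} brought this model to complex surveys, weighting the likelihood
by inclusion probabilities and by response probabilities from a logistic
regression on covariates. Such weights cannot correct selection on the answer.
For example, let all answers be standard Gaussian, and let each negative one be
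withheld with probability $1/2$. The response indicators are then independent
and identically distributed, so the logistic model fits perfectly. Yet the
observed answers have a positive mean, and the weighted likelihood targets the
wrong matrix.

Work on informative missingness in matrix completion is of two kinds. In the
first, the pattern depends on the underlying matrix or its factors
\citep{BC,Agarwal}. In the second, it depends on the realized answer through a
parametric or separable model \citep{Sportisse,Jin,Li}. See \citet{Chen} for a
recent contribution and further references. We know of no earlier consistency
result that leaves the dependence on the realized answers arbitrary.

The closest results concern other problems. \citet{AL} studied means under
unknown but bounded selection probabilities. \citet{Ma} discovered that a
Gaussian mean remains consistently estimable under such selection, which they
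call realisable contamination. They found the logarithmic minimax rate up to
constants and also treated linear regression. \citet{Verchand} gave evidence of
a computational barrier for high-dimensional Gaussian means, and a nearly optimal
convex method for regression. Our problem has no replicated observations and no
known regressors. The selection bias can have full rank, and Poisson or
exponential answers lack the symmetry that lets one tail be balanced against the
other.

This paper determines what can be recovered in the model of \citet{Mao} when the
response model and the sampling weights are both removed. Table~\ref{tab} gives
the answer for the four families that they list. To our knowledge, the leading
constants for the unbounded families are new even for a single scalar parameter.
We give two estimators and a matching lower bound. Both estimators use only
extreme answers, an idea related to identification at infinity
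\citep{Chamberlain,DMZ}, although our response probabilities need not converge in
the tail. The first is a convex program, whose sharpness comes from a pointwise
inequality applied to its optimality condition. The second adapts the iterative
arguments behind weak regularity \citep{FK} and multicalibration \citep{HJ}.

Notation. We write $\norm{\cdot}_F$, $\norm{\cdot}$ and $\norm{\cdot}_*$ for the
Frobenius, operator and nuclear norms. A cell $(i,j)$ is often written as a
subscript $e$. For $n\times L$ matrices and $a\ge1$, let
$d_a(\bZ,\bZ')=\{(nL)^{-1}\sum_e|z_e-z_e'|^a\}^{1/a}$. Thus $d_1$ is the mean
absolute error and $d_2$ is the root mean squared error. We write $x\sim y$ if
$x/y\to1$.

\section{Methodology}

\subsection{Problem Formulation}

A population has $N$ subjects. Until Section~\ref{sec:mixed} we consider one
category of $L$ questions. The answers $y_{ij}$ are independent, and $y_{ij}$ has
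density
\[
f_z(y)=h(y)\exp\{yz-g(z)\}\qquad\text{at } z=z^*_{ij}.
\]
The family is known and nondegenerate. We write $\Pb_z$ and $\E_z$ for the law
and expectation of one answer $Y$, and $\mu=g'$ for its mean.

A sample of $n\ge L$ subjects is selected by an arbitrary rule, which may inspect
all population answers. The target $\bZ^*\in\mathbb{R}^{n\times L}$ consists of
the sampled rows of the population parameter matrix. Its rank is at most $k$ and
its entries lie in $\I=[z_-,z_+]$. For each sampled cell we see the response
indicator $r_{ij}$, and we see $y_{ij}$ if $r_{ij}=1$. The response probabilities
lie in $[p,\Gamma p]$, where $1<\Gamma\le1/p$; Assumption~\ref{a:resp} makes this
precise. The choice $\Gamma=1/p$ imposes only a lower bound. The estimators may
use $k$, $\I$, $p$ and $\Gamma$. Put
\[
\lambda=\log\Gamma,\qquad \lambda_1=\min(\lambda,1),\qquad M=\lambda_1^2\,pL/k .
\]
For fixed $\Gamma$, the number $M$ has the order of the number of observations
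per degree of freedom. We study the minimax risk
\[
\mathcal{R}_a=\inf_{\widehat{\bZ}}\ \sup\ \E\,d_a(\widehat{\bZ},\bZ^*),
\]
where the supremum is over parameter matrices, sampling rules and response
mechanisms.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{2.1}
\caption{Asymptotic minimax error. Corollary~\ref{c:exact} states the conditions.}
\label{tab}
\begin{tabular}{lccc}
\hline
Family & $g(z)$ & $b_*(M)$ & Minimax error\\
\hline
Gaussian & $\sigma^2z^2/2$ & $\sigma\sqrt{2\log M}$
 & $\dfrac{\log\Gamma}{2\sigma\sqrt{2\log M}}$\\
Poisson & $e^z$ & $\dfrac{\log M}{\log\log M}$
 & $\dfrac{\log\Gamma\cdot\log\log M}{2\log M}$\\
Exponential & $-\log(-z)$ & $\dfrac{\log M}{|z_-|}$
 & $\dfrac{|z_-|\log\Gamma}{2\log M}$\\
Bernoulli, $\I=[-\beta,\beta]$ & $\log(1+e^z)$ & & $\min(\log\Gamma,\beta)$\\
\hline
\end{tabular}
\end{table}

\subsection{Estimation Algorithms}

Fix $\eps\in(0,1)$ and define
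\[
q=M^{\eps-1},\qquad \eta=M^{-\eps/4},\qquad
Q=\inf\{t:\Pb_{z_-}(Y>t)\le q\},\qquad b=Q-\mu(z_+).
\]
Both estimators rest on the inequality
\begin{equation}\label{eq:lr}
\frac{f_{z'}(y)}{f_z(y)}=\exp\int_z^{z'}\{y-\mu(u)\}\,du\ \ge\ e^{b(z'-z)}
\qquad(y\ge Q,\ z\le z'\text{ in }\I).
\end{equation}
Nonresponse leaves the frequency of extreme answers uncertain by a factor
$\Gamma$. A parameter change of $\lambda/b$ already changes it by that much.

\paragraph{A convex program.}
Let $G_z(y,v)=\Pb_z(Y>y)+v\,\Pb_z(Y=y)$ and
\[
w_z(y)=\frac2q\int_0^1\Big\{1-\frac{G_z(y,v)}q\Big\}_+\,dv .
\]
This is a smoothed and normalized indicator of the upper tail of $\Pb_z$. If
$Y\sim\Pb_z$ and $v$ is uniform, then $G_z(Y,v)$ is uniform, so $\E_zw_z(Y)=1$.
The family is stochastically increasing, so $w_z(y)$ is nonincreasing in $z$ and
vanishes for $y<Q$. Put $\alpha=\min(\lambda/2,1)$ and
$\bar p=\Gamma pe^{-\alpha}$. Define the convex losses and the estimator
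\begin{equation}\label{eq:est}
\ell_e(z)=\int_{z_-}^z\Big\{1-\frac{r_e\,w_u(y_e)}{\bar p}\Big\}du,\qquad
\widehat{\bZ}\in\argmin_{\bZ\in\I^{n\times L}}\ \sum_e\ell_e(z_e)+\tau\norm{\bZ}_*,
\end{equation}
where $\tau=\eta\lambda_1\sqrt{nL/k}$. The sum includes the missing cells, each of
which contributes a linear term. For Gaussian answers we also consider the
\emph{two-sided} version. It adds to $\ell_e$ the same loss built from the answer
$-y_e$, the parameter $-z$ and the interval $-\I$.

\paragraph{Tail calibration.}
Algorithm~\ref{alg} estimates, on the logarithmic scale, the rate at which a cell
is observed with an answer in a half-line $T$. Put $\gamma=\eps\lambda_1/8$ and
$\V=\gamma\mathbb{Z}\cap[\log(pq)-1,1]$. Given a class $\A$ of sets of cells and a
current array $(\theta_e)$, a \emph{test set} is a set of the form
\[
A\cap\{e:\theta_e\le v\}\quad\text{or}\quad A\cap\{e:\theta_e\ge v\},
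\qquad A\in\A,\ v\in\V .
\]
We use two classes. The class $\A_{\rm rank}$ consists of the sets $\{e:z_e>c\}$
with ${\rm rank}(\bZ)\le k$ and $c\in\mathbb{R}$, and it is searched exhaustively.
The class $\A_{\rm rect}$ consists of products of a set of rows and a set of
columns. It is searched, once for each $v$ and each direction of the inequality,
by the algorithm of \citet{AN}. Given a real matrix, their deterministic
polynomial-time algorithm finds a rectangle whose sum has absolute value at least
$\rho$ times the maximum, for an absolute constant $\rho\in(0,1)$.

\begin{algorithm}[t]
\caption{Tail calibration}\label{alg}
\KwIn{The observed data, a half-line $T$ and a class $\A$.}
Set $E_e=r_e\one\{y_e\in T\}+\gamma pq$ and $\theta_e=0$ for every cell.\\
For a set $B$ of cells, write $W(B)=\sum_{e\in B}\{E_e\exp(-\theta_e)-1\}$.\\
\While{the search finds a test set $B$ with $|W(B)|\ge\eta nL$}
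{Add $(\eta/2)\,{\rm sign}\{W(B)\}$ to $\theta_e$ for all $e\in B$.}
\KwOut{$(\theta_e)$.}
\end{algorithm}

Let $\psi(z)=\log\{p\,\Pb_z(T)\}$. Our second estimator $\widetilde{\bZ}$ takes
$T=[Q,\infty)$ and sets
\[
\widetilde z_e\in\argmin_{z\in\I}|\psi(z)+\lambda/2-\theta_e|.
\]

\section{Theoretical Guarantee}

We first list the assumptions, then prove an upper bound for each estimator, and
finally prove the lower bound. The family, $\I$ and $\eps$ are fixed. All other
quantities may vary with $n$, and the statements hold for all large $n$.
Constants $c,C$ may depend on the fixed quantities.

\begin{assumption}\label{a:par}
The population parameter matrix has rank at most $k$, where $k\ge1$. Its entries
lie in $\I$, a nondegenerate compact interval in the interior of the natural
parameter space.
\end{assumption}

\begin{assumption}\label{a:resp}
There are independent uniform variables $U_e$ on $[0,1]$, one for each population
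cell and independent of the population answers, such that every sampled cell
satisfies
\[
r_e^-:=\one\{U_e\le p\}\ \le\ r_e\ \le\ \one\{U_e\le\Gamma p\}=:r_e^+ .
\]
\end{assumption}

\begin{assumption}\label{a:size}
$M\to\infty$ and $\log(1/p)+k^{-1}\log(eN/n)\le M^{o(1)}$.
\end{assumption}

Assumption~\ref{a:par} involves no incoherence or singular value condition.
Assumption~\ref{a:resp} holds if the indicators are generated one at a time, each
with a probability in $[p,\Gamma p]$ that depends arbitrarily on all population
answers, the sample and the earlier indicators. In Assumption~\ref{a:size},
$M\to\infty$ says that the usual stochastic error $\sqrt{k/(pL)}$ is small compared
with $\lambda_1$. If $p$ and $\Gamma$ are fixed and $N/n$ is bounded, the whole
assumption reduces to $k=o(L)$.

We use three elementary consequences. First,
\begin{equation}\label{eq:pq}
pq=\frac{kM^{\eps}}{\lambda_1^2L},\qquad pqn\ge(pn)^\eps\ge\log n ,
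\end{equation}
because $M\le pn$ and $\log n=\log(pn)+\log(1/p)$. Second, the laws $\Pb_z$,
$z\in\I$, have uniformly exponential tails. Hence $b\le C\log M$. Also, for any
function $\chi$ with values in $[0,1]$ and $\E_z\chi\le u\le1$, truncating $Y$ at
$C\log(e/u)$ gives
\begin{equation}\label{eq:der}
|\partial_z\E_z\chi(Y)|=|\E_z[\{Y-\mu(z)\}\chi(Y)]|\le Cu\log(e/u).
\end{equation}
Third, we can fix $\delta\in(0,z_+-z_-]$ such that
$[z_--9\delta/\eps,\,z_++9\delta/\eps]$ lies in the interior of the natural
parameter space.

\begin{theorem}\label{t:convex}
Suppose that Assumptions 1--3 hold, the support is unbounded above, and
$\lambda=o(b)$. Let $\kappa=\lambda/2$ if $\lambda\le2$, and $\kappa=2\lambda$
otherwise. With probability at least $1-2e^{-n}$,
\[
d_1(\widehat{\bZ},\bZ^*)\le\{1+o(1)\}\,\kappa/b .
\]
For Gaussian answers, the two-sided version satisfies the same bound in $d_2$.
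\end{theorem}

\begin{proof}
Unbounded support gives $b\to\infty$.

\emph{Step 1: removing the mechanism.} For $z_e^*+t\in\I$, define
\[
h_e(t)=\begin{cases}
t\,\{1-r_e^+\,w_{z_e^*+t}(y_e)/\bar p\}, & t\ge0,\\
t\,\{1-r_e^-\,w_{z_e^*+\max(t,-\delta)}(y_e)/\bar p\}, & t<0.
\end{cases}
\]
Assumption~\ref{a:resp} and the monotonicity of $w$ give
\begin{equation}\label{eq:minor}
t\,\ell_e'(z_e^*+t)\ge h_e(t).
\end{equation}
The functions $h_e$ are independent across population cells. By \eqref{eq:lr} and
$\E_zw_z=1$, the expectation of $w_{z_e^*+t}(y_e)$ is at most $e^{-bt}$ for $t\ge0$
and at least $e^{-bt}$ for $t\le0$. Therefore $\bar h_e(t):=\E h_e(t)\ge F(bt)/b$,
where, for $u\ge0$,
\[
F(u)=u(1-e^{\alpha-u}),\qquad F(-u)=u\{e^{\min(u,b\delta)+\alpha-\lambda}-1\}.
\]

\emph{Step 2: two pointwise inequalities.} We claim that, for all real $x$,
\begin{equation}\label{eq:F}
F(x)\ge\alpha(|x|-\kappa),\qquad x^2\le(2+|x|)\{F(x)+\lambda^2\}.
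\end{equation}
Let $u\ge0$ and $v=u-\alpha$. Since $\alpha\le1$ and $v-1+e^{-v}\ge0$,
\[
F(u)-\alpha v=v(1-e^{-v})-\alpha(v-1+e^{-v})\ge1-(1+v)e^{-v}\ge0 .
\]

Suppose $\lambda\le2$, so that $\alpha=\kappa=\lambda/2$. Then $F(-u)\ge F(u)$.
For $u\le b\delta$ this follows from $e^v-1\ge1-e^{-v}$, and for $u>b\delta$ we
have $F(-u)\ge u$. The first inequality follows. If $u\ge\lambda$, then
$F(u)\ge u(1-e^{-u/2})\ge u^2/(2+u)$. If $u<\lambda$, then $F(u)\ge-\lambda^2/4$.
In both cases the second inequality follows.

Suppose $\lambda>2$, so that $\alpha=1$ and $F(u)\ge u-1$. For $u\le\lambda$ we
have $F(-u)\ge-u\ge u-2\lambda$. For $u>\lambda$ we have $F(-u)\ge(e-1)u$, since
$b\delta\ge\lambda$. This proves the first inequality. It implies
$F(x)+\lambda^2\ge|x|$, which gives the second.

\emph{Step 3: concentration over all samples.} We show that, with probability at
least $1-e^{-n}$, every sample and every $\bD$ with
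$\bZ^*+\bD\in\I^{n\times L}$ satisfy
\begin{equation}\label{eq:conc}
\sum_e\{\bar h_e(\Delta_e)-h_e(\Delta_e)\}
\le\frac\tau2\big(\norm{\bD}_*+\sqrt k\,\norm{\bD}_F\big)+\eta^2\lambda^2nL .
\end{equation}
Fix a sample. For a cell $e$, put $z_0=\max(z_e^*-\delta,z_-)$ and
$B_e(y)=\int_0^1\one\{G_{z_0}(y,v)<q\}\,dv$. Then $\E_{z_0}B_e=q$, and H\"older's
inequality gives
\[
\E_{z_e^*}B_e\le q^{1-\eps/4}\{\E_{z_0}(f_{z_e^*}/f_{z_0})^{4/\eps}\}^{\eps/4}
\le Cq^{1-\eps/4}.
\]
Since $\Gamma p\le e\bar p$, the variable $\xi_e=r_e^+B_e(y_e)\in[0,1]$ satisfies
$\E\xi_e^2\le\nu:=C\bar pq^{1-\eps/4}$. For $z\in[z_0,z_+]$ we have
$w_z\le2B_e/q$, and \eqref{eq:der} gives $|\partial_zw_z|\le CB_e(\log M)/q$. Hence
$h_e(t)-t$ vanishes at zero and has Lipschitz constant at most $\Lambda\xi_e$,
where $\Lambda=C(\log M)/(\bar pq)$.

Let $H$ be the supremum of the left side of \eqref{eq:conc} over
$\norm{\bD}_*\le R_1$ and $\norm{\bD}_F\le R_2$. With independent signs $\sigma_e$,
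symmetrization and contraction \citep{LT} give
\[
\E H\le C\Lambda R_1\,\E\norm{(\sigma_e\xi_e)}\le C\Lambda R_1\sqrt{\nu n}.
\]
The last step uses \eqref{eq:pq} and a bound of \citet{BvH}: an $n\times L$ matrix
with $L\le n$ and independent symmetric entries, bounded by one and of variance at
most $\nu$, has expected norm at most $C(\sqrt{\nu n}+\sqrt{\log n})$.

Talagrand's inequality \citep{KR} concerns a supremum $H$ of sums of independent
centered terms, each bounded by $u$, with total variance at most $v$. It states
that $H\le2\E H+C(\sqrt{vt_0}+ut_0)$ with probability at least $1-e^{-t_0}$. Here
$u=C\Lambda$ and $v=\Lambda^2\nu R_2^2$. Take $t_0=3n\log(eN/n)$, and take a union
bound over the at most $(eN/n)^n$ samples and the $O(\log^2n)$ relevant dyadic
pairs $R_1,R_2\ge1$. The left side of \eqref{eq:conc} is then at most
\[
C\Lambda\big(\sqrt{\nu n}\,\norm{\bD}_*+\sqrt{\nu t_0}\,\norm{\bD}_F+t_0\big).
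\]
By \eqref{eq:pq}, $\bar p\ge p$ and $t_0\le nkM^{o(1)}$,
\[
\Lambda\sqrt{\nu n}\le M^{-\eps/8+o(1)}\tau,\quad
\Lambda\sqrt{\nu t_0}\le M^{-\eps/8+o(1)}\tau\sqrt k,\quad
\Lambda t_0\le M^{-\eps+o(1)}\lambda^2nL .
\]
This proves \eqref{eq:conc}.

\emph{Step 4: the optimality condition.} Let $\bD=\widehat{\bZ}-\bZ^*$. First-order
optimality in \eqref{eq:est}, together with \eqref{eq:minor}, gives
\begin{equation}\label{eq:vi}
\sum_eh_e(\Delta_e)\le\sum_e\Delta_e\,\ell_e'(\widehat z_e)
\le\tau(\norm{\bZ^*}_*-\norm{\widehat{\bZ}}_*).
\end{equation}
Let $\bD_2$ be the projection of $\bD$ on the orthogonal complements of both
singular spaces of $\bZ^*$, and let $\bD_1=\bD-\bD_2$. Then
$\norm{\widehat{\bZ}}_*\ge\norm{\bZ^*}_*+\norm{\bD_2}_*-\norm{\bD_1}_*$ and
$\norm{\bD_1}_*\le\sqrt{2k}\norm{\bD}_F$. So the right side of \eqref{eq:vi} is at
most $\tau(2\sqrt{2k}\norm{\bD}_F-\norm{\bD}_*)$.

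Write $\bar F=(nL)^{-1}\sum_eF(b\Delta_e)$ and $d_a=d_a(\widehat{\bZ},\bZ^*)$.
Adding \eqref{eq:conc} and \eqref{eq:vi} yields
\begin{equation}\label{eq:final}
\bar F\le C\eta\lambda\,bd_2+Cb\eta^2\lambda^2 .
\end{equation}
Since $|b\Delta_e|\le Cb$, the second inequality in \eqref{eq:F} gives
$(bd_2)^2\le Cb(\bar F+\lambda^2)$. Substituting this in \eqref{eq:final} and using
$b\eta^2\to0$, we get $\bar F\le C\eta\sqrt b\,\lambda^2$. The first inequality in
\eqref{eq:F} now gives
\[
bd_1\le\kappa+C\eta\sqrt b\,\lambda^2/\alpha=\{1+o(1)\}\kappa ,
\]
because $b$ and $\lambda/\alpha$ are $O(\log M)$.

\emph{Step 5: the Gaussian case.} The mirrored loss has the same $b$. Applying
Steps 1 and 3 to both losses gives \eqref{eq:final} with $F(x)$ replaced by
$F_2(x)=F(x)+F(-x)$. We claim that $F_2(u)\ge u^2-\kappa^2$ for $0\le u\le Cb$.

If $u>b\delta$, then $F(u)\ge0$ and $F(-u)\ge u(e^{b\delta/2}-1)\ge u^2$. Now let
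$u\le b\delta$. If $\lambda\le2$, then $F_2(u)=2u\sinh(u-\alpha)$, and the claim is
clear for $u\ge\alpha$. For $v=\alpha-u\in(0,1]$ it follows from
$2u\sinh v\le2uv+v^2=\alpha^2-u^2$. If $\lambda>2$, then
$F_2(u)\ge ue^{u+1-\lambda}-1$. This is at least $ue^{u/2}-1\ge u^2-1$ when
$u\ge2\lambda-2$, and at least $-1\ge u^2-4\lambda^2$ otherwise.

Thus $(bd_2)^2\le\kappa^2+C\eta\lambda\,bd_2+Cb\eta^2\lambda^2$, which gives
$bd_2\le\{1+o(1)\}\kappa$.
\end{proof}

\begin{remark}
The derivative of $\ell_e$ is $\Lambda$-Lipschitz, and $\Lambda\le Cn$. A feasible
point whose objective is within $\zeta$ of the minimum therefore satisfies
\eqref{eq:vi} up to $C(\zeta+\sqrt{\zeta\Lambda nL})$. Inverse polynomial accuracy
suffices, so the estimator is computable in polynomial time, given a routine for
the distribution function.
\end{remark}

The next theorem removes the factor four and controls almost every entry.

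\begin{theorem}\label{t:cal}
Suppose that Assumptions 1--3 hold and $\lambda$ is bounded away from zero. Let $T$
be a half-line with $\Pb_z(T)\ge q$ for all $z\in\I$. Run Algorithm~\ref{alg} with
$\A_{\rm rank}$ or, if $k=o(\log M/\log\log M)$, with $\A_{\rm rect}$. The latter
takes polynomial time. With probability at least $1-e^{-n}$, all but a fraction
$M^{-\eps/5}$ of the cells satisfy
\begin{equation}\label{eq:sand}
\psi(z_e^*)-4\gamma\le\theta_e\le\psi(z_e^*)+\lambda+4\gamma .
\end{equation}
In particular, if the support is unbounded above, then all but that fraction of
the cells satisfy $|\widetilde z_e-z_e^*|\le(1+\eps)\lambda/(2b)$.
\end{theorem}

\begin{proof}
Here constants may also depend on the lower bound for $\lambda$. Write
$\psi_e=\psi(z_e^*)$, so that $\log(pq)\le\psi_e\le-\lambda$.

\emph{Step 1: the number of updates.} Let
$\Phi=\sum_e\{E_e\exp(-\theta_e)+\theta_e\}$. Initially $\Phi\le2nL$, and always
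$\Phi\ge nL\{1+\log(\gamma pq)\}$. With $W=W(B)$, an upward update decreases $\Phi$
by
\[
(W+|B|)(1-e^{-\eta/2})-\eta|B|/2\ge\eta W/4-\eta^2|B|/8 ,
\]
and a downward update decreases it by
\[
\eta|B|/2-(|B|-|W|)(e^{\eta/2}-1)\ge\eta|W|/2-\eta^2|B|/4 .
\]
Both amounts are at least $\eta^2nL/8$. Hence there are at most $K=M^{\eps/2+o(1)}$
updates. Since $|\V|\le M^{o(1)}$, the running time with $\A_{\rm rect}$ is
polynomial. At termination every test set satisfies
\begin{equation}\label{eq:stop}
|W(B)|<\eta nL/\rho .
\end{equation}

\emph{Step 2: counting.} By \citet{Warren}, $s\ge t$ quadratic polynomials in $t$
variables have at most $(8es/t)^t$ strict sign patterns. Factorize a rank $k$
matrix, and take $s=nL$ and $t=k(n+L)+1$. Ties are removed by slightly increasing
the threshold. This gives
\[
\log|\A_{\rm rank}|\le3nk\log(8eL/k)\le nkM^{o(1)}.
\]
Also $\log|\A_{\rm rect}|\le2n$. An update is specified by a member of $\A$, a
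member of $\V$ and two signs. List every combination of a sample, a sequence of at
most $K$ updates and a final test set. This list does not depend on the data, and
the logarithm of its length is at most $nkM^{\eps/2+o(1)}$.

\emph{Step 3: misfitted test sets are small.} Consider a listed set $B$, with
threshold $v$, such that $|B|\ge4\eta nL/(\rho\gamma)$. By the Chernoff bound, each
of the implications
\begin{align*}
\psi_e>v+\gamma\text{ on }B
&\ \Longrightarrow\ \sum_{e\in B}r_e^-\one\{y_e\in T\}\ge(1+\gamma/2)e^v|B|,\\
\psi_e+\lambda\le v-2\gamma\text{ on }B
&\ \Longrightarrow\ \sum_{e\in B}r_e^+\one\{y_e\in T\}\le(1+\gamma/2)e^{v-2\gamma}|B|
\end{align*}
fails with probability at most $\exp(-c\,pq|B|)\le\exp(-c\,nkM^{3\eps/4})$. By
Step 2, they hold for the whole list with probability at least $1-e^{-n}$.

If the first premise holds and $\theta_e\le v$ on $B$, then $W(B)\ge\gamma|B|/2$.
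If the second holds and $\theta_e\ge v$ on $B$, then $pq\le e^{v-2\gamma}$, and so
\[
W(B)\le\{(1+3\gamma/2)e^{-2\gamma}-1\}|B|\le-\gamma|B|/4 .
\]
Both conclusions contradict \eqref{eq:stop}. Thus, at termination, test sets of
these two kinds have at most $C\eta nL$ cells.

\emph{Step 4: covering the bad cells.} There is $J\le M^{o(1)}$ with the following
property. For every real $u$, the set $\{\psi_e>u+\gamma\}$ is covered by $J$
members of $\A$ contained in $\{\psi_e>u\}$. Likewise, $\{\psi_e\le u-\gamma\}$ is
covered by $J$ members contained in $\{\psi_e\le u\}$.

For $\A_{\rm rank}$ we take $J=1$, since $\psi$ is monotone. For $\A_{\rm rect}$,
\eqref{eq:der} gives $|\psi'|\le C\log M$. The rows of $\bZ^*$ lie in a bounded
subset of a space of dimension at most $k$, equipped with the sup norm. A volume
argument splits them into $J\le(C\log M)^k=M^{o(1)}$ groups such that, within a
group and a column, $\psi_e$ varies by at most $\gamma$. For each group, take the
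rectangle formed by the columns in which the group meets the set to be covered.

If $\theta_e<\psi_e-4\gamma$, some $v\in\V$ has $\theta_e\le v$ and
$\psi_e>v+2\gamma$. If $\theta_e>\psi_e+\lambda+4\gamma$, some $v\in\V$ has
$\theta_e\ge v$ and $\psi_e+\lambda\le v-3\gamma$. So the cells violating
\eqref{eq:sand} are covered by $2J|\V|$ test sets of the kinds in Step 3. Their
fraction is at most $CJ|\V|\eta\le M^{-\eps/5}$.

Finally, $T=[Q,\infty)$ satisfies $\Pb_z(T)\ge q$, and \eqref{eq:lr} gives
$\psi'\ge b$. Wherever \eqref{eq:sand} holds,
$|\psi(\widetilde z_e)-\psi_e|\le\lambda/2+4\gamma\le(1+\eps)\lambda/2$. This
proves the last claim.
\end{proof}

The lower bound matches two observed densities away from their tails, as
\citet{Ma} do for a Gaussian mean. It uses a fixed sample and independent cells.
Define
\[
\bar b=\inf\{t\ge0:\Pb_{z_-}(|Y-\mu(z_-)|>t)\le M^{-1-\eps}\}+\mu(z_+)-\mu(z_-).
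\]

\begin{theorem}\label{t:low}
Under Assumptions 1--3, for every exponential family,
\[
\mathcal{R}_1\ge\{1/2-o(1)\}\min\{\delta,\ (1-\eps)\lambda/\bar b\}.
\]
\end{theorem}

\begin{proof}
Let $\omega$ be the minimum in the statement, so that $\omega\le C\lambda_1$. Let
$f^0$ and $f^1$ be the densities at $z_-$ and $z_-+\omega$. By the identity in
\eqref{eq:lr}, the set $\mathcal{Y}=\{|\log(f^1/f^0)|\le(1-\eps)\lambda\}$ satisfies
$\Pb_{z_-}(\mathcal{Y}^c)\le M^{-1-\eps}$. Moreover,
$|f^1/f^0-1|\le\omega(|y|+C)e^{\delta(|y|+C)}$. H\"older's inequality gives
\[
D^2:=\int_{\mathcal{Y}^c}\frac{(f^1-f^0)^2}{f^0}
\le C\omega^2M^{-(1+\eps)(1-\eps/4)}\le C\lambda_1^2M^{-1-\eps/2}.
\]
For $l\in\{0,1\}$, let $u^l=p\max(f^0,f^1)$ on $\mathcal{Y}$, and $u^l=pf^l$
elsewhere. Then $p\le u^l/f^l\le\Gamma^{1-\eps}p$. The two total masses lie in
$[p,2p]$ and differ by at most $pD$. Multiply the lighter function by a constant
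so that the masses agree. This constant is at most $1+D\le\Gamma^\eps$, so
$u^l(y)/f^l(y)$ remains in $[p,\Gamma p]$.

Use this ratio as the response probability of a cell with parameter $z_-+l\omega$
and answer $y$. The two laws of an observed cell then give the same probability to
nonresponse. Their squared Hellinger distance is
$\int(\sqrt{u^0}-\sqrt{u^1})^2\le CpD^2$.

Split the columns into $k$ groups of size at most $2L/k$. Draw an independent fair
bit $l$ for each pair of a row and a group, and give its cells the parameter
$z_-+l\omega$ and the mechanism above. The matrix has rank at most $k$. For one
such pair, the two laws of its observed cells have squared Hellinger distance at
most $C(pL/k)D^2\le CM^{-\eps/2}$. Their total variation distance is therefore
$o(1)$. All other data are independent of this bit. Since
$|x-z_-|+|x-z_--\omega|\ge\omega$ for every $x$, any estimator has Bayes absolute
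error at least $\{1-o(1)\}\omega/2$ at every cell.
\end{proof}

\section{Application to Mixed Questionnaires}\label{sec:mixed}

We now combine the three theorems.

\begin{corollary}\label{c:exact}
Suppose that Assumptions 1--3 hold.
\begin{enumerate}
\item[(a)] For Gaussian, Poisson or exponential answers, let $b_*$ be as in
Table~\ref{tab}, and suppose $\log\Gamma=o\{b_*(M)\}$. Then
\[
\mathcal{R}_1\sim\frac{\log\Gamma}{2b_*(M)} .
\]
The same holds for $\mathcal{R}_2$ in the Gaussian case. If $\Gamma$ is bounded
away from one, it holds for $\mathcal{R}_a$, for every fixed $a\ge1$, in all three
cases.
\item[(b)] For Bernoulli answers, $\I=[-\beta,\beta]$ and fixed $\Gamma$, we have
$\mathcal{R}_a\to\min(\log\Gamma,\beta)$ for every fixed $a\ge1$.
\item[(c)] Consider a fixed number $S$ of categories, with $m_s$ questions in
category $s$ and total rank at most $k$, where $k\ge S$. Suppose that each category
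satisfies (a) or (b) with $L=m_s$, and let $\mathcal{R}^{(s)}$ be its entry in
Table~\ref{tab}. The minimax mean absolute error for the mixed matrix is asymptotic
to $\sum_sm_s\mathcal{R}^{(s)}/\sum_sm_s$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The standard tail asymptotics of the three families show that $b$ and $\bar b$
both equal $\{1+O(\eps)+o(1)\}b_*(M)$. Theorem~\ref{t:low} and $d_a\ge d_1$ give
the lower bound. Theorem~\ref{t:convex} gives the upper bound when $\lambda\le2$.
Theorem~\ref{t:cal} gives it, for every $a$, when $\lambda$ is bounded away from
zero. Exceptional cells and events contribute $o(\lambda/b)$, because errors are
bounded, $b\le C\log M$ and $\lambda\ge n^{-1/2}$. Now let $\eps\downarrow0$.

(b) Run Algorithm~\ref{alg} for the events $\{y=1\}$ and $\{y=0\}$, subtract the
outputs, and clip to $\I$. The two functions $\psi$ differ by exactly $z$. By
\eqref{eq:sand}, the error is at most $\lambda+8\gamma$ on all but a vanishing
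fraction of cells, and $\gamma$ can be made arbitrarily small. The zero estimator
has error at most $\beta$. Conversely, the densities $f^0,f^1$ at
$\pm\min(\lambda,\beta)$ have ratio in $[1/\Gamma,\Gamma]$. The response
probabilities $p\max(f^0,f^1)/f^l$ are therefore admissible, and they make the two
constant matrices indistinguishable.

(c) For the upper bound, treat each category separately. For the lower bound, use
the constructions above independently across categories, with rank
$\lfloor k/S\rfloor$ in each. This changes $M$ by a bounded factor, which leaves
$b_*(M)$ unchanged to first order.
\end{proof}

Thus informative sampling and dependence across cells add nothing to the leading
term of the risk. The next result says when recovery is possible at all.

\begin{corollary}
\begin{enumerate}
\item[(a)] Under Assumptions 1--3 with fixed $\Gamma>1$, we have
$\mathcal{R}_2\to0$ if and only if the family has unbounded support.
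\item[(b)] Let Assumptions 1 and 2 hold with $\Gamma=1/p$, and suppose that
$L/k\to\infty$ and $\log(eN/n)\le k(L/k)^{o(1)}$. For Gaussian, Poisson or
exponential answers, $\mathcal{R}_2\to0$ if and only if
$\log(1/p)=o\{b_*(L/k)\}$.
\end{enumerate}
In both parts, the convex program is consistent whenever any estimator is.
\end{corollary}

\begin{proof}
On $\I^{n\times L}$ we have $d_1\le d_2\le C\sqrt{d_1}$. Part (a) follows from
Theorem~\ref{t:convex}, after changing signs if the support is unbounded only
below, and from Theorem~\ref{t:low}, since bounded support gives $\bar b=O(1)$.

In part (b) the class of mechanisms grows with $\lambda=\log(1/p)$. If
$\lambda=o\{b_*(L/k)\}$, we may enlarge the class so that $\lambda\ge1$. Then
$M=(L/k)^{1-o(1)}$ and Theorem~\ref{t:convex} applies. Otherwise, along a
subsequence we may shrink the class to $\lambda=c\,b_*(L/k)$, with $c$ so small
that $M\ge(L/k)^{1/2}$. Theorem~\ref{t:low} then bounds the risk away from zero.
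\end{proof}

\begin{remark}
Suppose that inclusion probabilities are available and satisfy
$(N\pi_i)^{-1}\le C/n$. The completed means
$\sum_i(N\pi_i)^{-1}\mu(\widehat z_{ij})$ then differ from the Horvitz--Thompson
means based on the true parameters by at most $C\,d_1(\widehat{\bZ},\bZ^*)$, on
average over the questions.
\end{remark}

\section{Conclusion}

We have found the minimax error of mixed matrix completion when only bounds on the
response probabilities are known. The type of question decides the outcome:
unbounded answers allow consistent recovery, and bounded answers do not. For fixed
$\Gamma$ the rates are logarithmic, and they rely on the model being correct in its
tail. By Theorem~\ref{t:low}, any faster rate must come from further assumptions.

Two computational questions remain open at large rank. We do not know whether the
exact constant is attainable in polynomial time when $\Gamma>e^2$. We also do not
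know whether the optimal rate in $d_2$ is attainable in polynomial time for Poisson
and exponential answers. Finite-sample performance has not been examined here.

\end{document}
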